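# A Short Proof of Asymptotic Normality for High Dimensional Semiparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ning, Zhao and Liu (2014) showed that the maximum directional likelihood estimator is asymptotically normal in a high dimensional semiparametric generalized linear model. We give a short, self-contained proof of this theorem, with three simplifications. (i) One inequality for the Hessian controls both the estimated direction and the Taylor remainder, with no compatibility condition to verify. (ii) A sign change of the score locates the estimator, which removes the fixed point argument and the separate analysis of the curvature. (iii) Moment bounds replace exponential inequalities for U-statistics. The proof also needs less: fourth moments suffice, and the sparsity condition is weaker. The limit of the likelihood ratio statistic follows by integration.

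## 1 Introduction

A generalized linear model with canonical link is specified by a regression vector and a base measure. Ning, Zhao and Liu (2014), hereafter NZL, study inference on one coordinate of a sparse regression vector when the base measure is unknown. They motivate the problem with two examples.

**Example 1: Selection Bias.** Suppose that the chance of recording a subject is a function of the response times a function of the covariates. The recorded subjects then follow the original model with a different, unknown base measure.

**Example 2: Heterogeneous Data.** Datasets from several sources may have several base measures. A procedure that ignores the base measure applies to all of them.

NZL eliminate the base measure with a pairwise likelihood, which they maximize along an estimated line. Their main result, Theorem 4.1, says that the maximizer is asymptotically normal. Its proof uses seven lemmas (their Lemmas 5.1–5.6 and B.1). We prove the theorem from two short lemmas, without using any of theirs. There are three simplifications.

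The first is to measure errors in a single norm that combines the $L_1$ and $L_2$ norms. In this norm, one bound on the Hessian gives the rate of the estimated direction and also disposes of the Taylor remainder. The cone argument is applied to the population Hessian, so no compatibility condition for the sample Hessian is needed.

The second is to expand the directional score once, on an interval, and use its monotonicity. NZL obtain a preliminary rate from Brouwer's theorem, prove convergence of the second derivative at an intermediate point, and then expand again. All three steps disappear.

The third is to control the U-statistics by a mean and a variance. No exponential tail bound for unbounded kernels is required. The random maximum of the kernel enters only through pathwise inequalities.

The hypotheses also become weaker. Let $k$ bound the sparsity of the regression vector and of the direction. For bounded data and a direction of bounded $L_1$ norm, we need $k\log d=o(\sqrt n)$. When both sparsities have order $k$, the original condition is $k^2\log d=o(\sqrt n)$.

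**Comparison with Related Works:** The estimator and the theorem are due to NZL. All numbering and comparisons refer to the arXiv version of their paper, and we know of no proof by other authors. The pairwise likelihood goes back to Kalbfleisch (1978) and Liang and Qin (2000). Ning and Liu (2017) and Neykov et al. (2018) give general theories for projected scores. These concern different estimators, and they take the rate of the direction and the stability of the Hessian as conditions to be checked in each model. Our Taylor expansion is of the same kind as theirs.

The individual tools below are known, and the contribution is their arrangement. Using concavity to avoid a consistency proof is the method of Hjort and Pollard (1993). The multiplicative stability of logistic weights appears in Bach (2010) and in NZL. The cone inequality, and the feasibility of a Lasso solution for the Dantzig program, are used by Bickel et al. (2009). Transferring the constraint to the population matrix follows Cai et al. (2011). Errors in estimated weights are measured in prediction norm by van de Geer et al. (2014) and Belloni et al. (2016), and the latter reach the corresponding sparsity condition for logistic regression. Our norm describes the approximately sparse vectors of Plan and Vershynin (2013). Lemma 5.1 combines the averaging device of Hoeffding (1963) with a standard proof of Nemirovski's inequality (Dümbgen et al., 2010).

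Sections 2 and 3 recall the model and the estimator. Section 4 states the results and checks that they contain the original theorem. Section 5 gives the proof, and Section 6 treats missing data and misspecification. The appendix derives the test and the plug-in variance.

**Notation:** For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. We write $\|u\|_0$ for the number of nonzero entries of $u$, and $e_1$ for the first basis vector. For positive semidefinite $B$, let $\|u\|_B=(u^TBu)^{1/2}$. Weak convergence is denoted by $\rightsquigarrow$. The relation $\xi\lesssim\zeta$ means that $\xi\le C_n\zeta$ with probability tending to one, where $C_n=O_{\mathbb P}(1)$ does not depend on any free variable in the inequality. The dimension $d\ge2$ and the law of the data may vary with $n$. The positive constants $c,c',K$ do not.

## 2 The Semiparametric Generalized Linear Model

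**Definition 2.1 (Semiparametric generalized linear model).** A pair $(Y,X)\in\mathbb R\times\mathbb R^d$ follows the model with parameters $(\beta^*,f)$ if, with respect to some $\sigma$-finite measure, $Y$ has conditional density

$$p(y\mid x)\propto f(y)\exp(y\,\beta^{*T}x).$$

We observe independent copies $(Y_i,X_i)$, $1\le i\le n$. The function $f$ is unknown. Write $\beta=(\alpha,\gamma)$ with $\alpha\in\mathbb R$. The parameter of interest is $\alpha^*$.

## 3 Semiparametric Inference

### 3.1 The Pairwise Likelihood

Put $Z_{ij}=(Y_i-Y_j)(X_i-X_j)$, and let $Z$ denote a generic $Z_{ij}$. For a function $F$, write $\mathbb UF(Z)=\binom n2^{-1}\sum_{i<j}F(Z_{ij})$. The pairwise log-likelihood is

$$\ell(\beta)=-\mathbb U\log(1+e^{-\beta^TZ}).$$

With $q(t)=1/(1+e^t)$ and $\phi=q(1-q)\le1/4$, its derivatives are

$$\nabla\ell(\beta)=\mathbb U\,q(\beta^TZ)Z,\qquad A(\beta):=-\nabla^2\ell(\beta)=\mathbb U\,\phi(\beta^TZ)ZZ^T.$$

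In particular, $\ell$ is concave. Define

$$S=\nabla\ell(\beta^*),\qquad A=A(\beta^*),\qquad H=\mathbb EA,\qquad \Sigma=\operatorname{Cov}\big(\mathbb E\{q(\beta^{*T}Z_{12})Z_{12}\mid Y_1,X_1\}\big).$$

The model is used only through the identity

$$\mathbb ES=0.\tag{3.1}$$

To see it, condition on $X_1,X_2$. Let $t=\beta^{*T}(y_1X_1+y_2X_2)$ and $t'=\beta^{*T}(y_2X_1+y_1X_2)$, so that $\beta^{*T}Z_{12}=t-t'$. The density of $(Y_1,Y_2)$ multiplied by $q(t-t')$ is proportional to $f(y_1)f(y_2)e^{t+t'}/(e^t+e^{t'})$. This is symmetric in $(y_1,y_2)$, while $Z_{12}$ is antisymmetric, so the integral vanishes.

### 3.2 The Directional Likelihood

Let $w^*=H_{\gamma\gamma}^{-1}H_{\gamma\alpha}$ and $v=(1,-w^{*T})^T$. Set $\sigma^2=v^T\Sigma v$ and $\kappa=H_{\alpha\alpha}-H_{\alpha\gamma}H_{\gamma\gamma}^{-1}H_{\gamma\alpha}$, which NZL call $H_{\alpha|\gamma}$. Then

$$Hv=\kappa e_1.\tag{3.2}$$

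Let $\hat\beta=(\hat\alpha,\hat\gamma)$ be an initial estimator, and put $\hat A=A(\hat\beta)$. For a tuning parameter $\lambda$, the Dantzig type estimator of NZL is

$$\hat v=(1,-\hat w^T)^T\in\arg\min\Big\{\|a\|_1:\ a_1=1,\ \max_{j\ge2}|(\hat Aa)_j|\le\lambda\Big\}.\tag{3.3}$$

Their directional likelihood, its maximizer, and the statistic for testing $\alpha^*=\alpha_0$ are

$$\hat\ell(\alpha)=\ell\big(\hat\beta+(\alpha-\hat\alpha)\hat v\big),\qquad \hat\alpha^P\in\arg\max_{\alpha\in\mathbb R}\hat\ell(\alpha),\qquad \Lambda_n=2n\{\hat\ell(\hat\alpha^P)-\hat\ell(\alpha_0)\}.$$

They estimate $\kappa$ and $\sigma^2$ by

$$\hat\kappa=\hat v^T\hat Ae_1,\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n\Big\{\frac1{n-1}\sum_{j\ne i}q(\hat\beta^TZ_{ij})\,\hat v^TZ_{ij}\Big\}^2.$$

## 4 Main Results

Let $s=\|\beta^*\|_0$ and $s_1=\|w^*\|_0$, and put

$$k=\max\{s,s_1,1\},\qquad r=\sqrt{\frac{\log d}{n}},\qquad V=\|v\|_1=1+\|w^*\|_1,\qquad M=\max_{i<j}\|Z_{ij}\|_\infty.$$

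**Assumption 4.1.** $\mathbb E\|Z\|_\infty^4\le K^2$.

**Assumption 4.2.** The eigenvalues of $H$ lie in $[c,c']$, and those of $\Sigma$ are at least $c$.

**Assumption 4.3.** $\|\hat\beta-\beta^*\|_2\lesssim\sqrt s\,r$ and $\|\hat\beta-\beta^*\|_1\lesssim sr$.

**Assumption 4.4.** The tuning parameter, which may be random, satisfies

$$\mathbb P(\lambda\ge5KVr)\to1,\qquad VMr\lesssim\lambda,\qquad k\lambda\sqrt{\log d}=o_{\mathbb P}(1).$$

**Remark 4.1** (The original hypotheses imply these). NZL assume bounded covariates and a sub-exponential response, which give Assumption 4.1. They also assume our Assumptions 4.2 and 4.3, together with

$$\lambda\asymp VM(s+M)r,\qquad k\lambda\sqrt{\log d}=o(1).\tag{4.1}$$

Here $V$ and $k$ are read as in Remark 4.2, and the constant $C$ in $\lambda\ge CVM(s+M)r$ is taken sufficiently large, as in their Lemma B.1.

Lemma 5.1 with $p=1$ gives $M^2\ge4A_{11}=4H_{11}+o_{\mathbb P}(1)$. Hence $M^2\ge c$ with probability tending to one, and then $\lambda\ge C\sqrt c\,VMr\ge CcVr$. So Assumption 4.4 holds for every $C\ge5K/c$, and for every $C>0$ if $s+M\to\infty$.

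We do not need their further conditions $s_1^{3/2}M^3=o_{\mathbb P}(\sqrt n)$ and $\|w^*\|_1^4M^2\sqrt{\log n/n}=o(1)$. Assumption 4.4 also permits a choice of $\lambda$ whose order is smaller than (4.1) by the factor $s+M$. This relaxes the sparsity condition by the same factor.

**Remark 4.2** (The case $w^*=0$). NZL write $\|w^*\|_1$ and $\max\{s,s_1\}$ where (4.1) has $V$ and $k$. The orders agree when $\|w^*\|_1$ is bounded away from zero. In general, $V$ is the factor that the proof of their Lemma B.1 produces.

Some such reading is necessary. Take $X$ uniform on $[-1,1]^{n+1}$, $Y$ an independent fair coin, and $\hat\beta=\beta^*=0$. Then $w^*=0$, and the literal formula gives $\lambda=0$. The constraint in (3.3) now makes $\hat v$ minimize $a^T\hat Aa$ subject to $a_1=1$. This minimum is zero, because the last $n$ columns of the design almost surely span $\mathbb R^n$. Thus every $\hat v^TZ_{ij}$ vanishes and $\hat\ell$ is constant.

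The following is the main theorem of NZL under the weaker hypotheses above.

**Theorem 4.1.** Under Assumptions 4.1–4.4, a maximizer $\hat\alpha^P$ exists with probability tending to one, and every choice of it satisfies

$$\hat\alpha^P-\alpha^*=\frac{v^TS}{\kappa}+o_{\mathbb P}(n^{-1/2}),\qquad \frac{\kappa}{2\sigma}\sqrt n\,(\hat\alpha^P-\alpha^*)\rightsquigarrow N(0,1).$$

That is, $\sqrt n(\hat\alpha^P-\alpha^*)$ is asymptotically $N(0,4\sigma^2H_{\alpha|\gamma}^{-2})$.

*Proof.* See Section 5. □

No additional condition is needed to estimate the variance or to calibrate the test.

**Corollary 4.1.** Under Assumptions 4.1–4.4, $\hat\kappa/\kappa\to1$ and $\hat\sigma/\sigma\to1$ in probability. Hence $\hat\kappa\sqrt n(\hat\alpha^P-\alpha^*)/(2\hat\sigma)\rightsquigarrow N(0,1)$.

*Proof.* See Appendix A.1. □

**Theorem 4.2.** Under Assumptions 4.1–4.4, if $\alpha^*=\alpha_0$, then $\kappa\Lambda_n/(4\sigma^2)\rightsquigarrow\chi^2_1$. The same limit holds for $\hat\kappa\Lambda_n/(4\hat\sigma^2)$.

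*Proof.* See Appendix A.2. □

## 5 Proof of Theorem 4.1

After two lemmas, we bound the error of $\hat v$, locate the zero of $\hat\ell'$, and apply the central limit theorem. Inequalities between random quantities are asserted on events whose probability tends to one.

Assumption 4.4 gives $k\lambda=o_{\mathbb P}(1)$ and $kr\to0$, so $k^2=o(n)$. By (3.2), $c\|v\|_2^2\le v^THv=\kappa\le H_{11}\le c'$. Since $\|v\|_2\ge1$, both $\kappa$ and $\sigma^2$ are at least $c$. Also $V\le\sqrt{k+1}\,\|v\|_2=O(\sqrt k)$. We work with the norm

$$N(b)=\|b\|_2+\|b\|_1/\sqrt k,\qquad\text{for which}\qquad N(v)\lesssim1,\quad N(\hat\beta-\beta^*)\lesssim\sqrt k\,r.\tag{5.1}$$

**Lemma 5.1.** If $F$ takes values in $\mathbb R^p$ and $\mathbb E\|F(Z)\|_\infty^2\le B^2$, then

$$W:=\|\mathbb UF(Z)-\mathbb EF(Z)\|_\infty\le5B\sqrt{\log(2p)/n}+O_{\mathbb P}(B/\sqrt n).$$

*Proof.* The statistic $\mathbb UF(Z)$ is the average, over all orderings of the sample, of a mean over $m=\lfloor n/2\rfloor\ge n/3$ disjoint pairs. Let $F_1,\dots,F_m$ be independent copies of $F(Z)$, and let $\varepsilon_l$ be independent random signs. For fixed $x_l\in\mathbb R^p$, the sub-Gaussian maximal inequality states that $\mathbb E\|\sum_l\varepsilon_lx_l\|_\infty\le\{2\log(2p)\sum_l\|x_l\|_\infty^2\}^{1/2}$. Thus convexity and symmetrization give

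$$\mathbb EW\le\frac1m\mathbb E\Big\|\sum_l(F_l-\mathbb EF_l)\Big\|_\infty\le\frac2m\mathbb E\Big\|\sum_l\varepsilon_lF_l\Big\|_\infty\le2B\sqrt{\frac{2\log(2p)}m}\le5B\sqrt{\frac{\log(2p)}n}.$$

Let $W^{(i)}$ be $W$ with observation $i$ replaced by an independent copy. Only $n-1$ of the $\binom n2$ terms change, so $\mathbb E(W-W^{(i)})^2\le(4B/n)^2$. The Efron–Stein inequality, $\operatorname{Var}W\le\frac12\sum_i\mathbb E(W-W^{(i)})^2$, gives $\operatorname{Var}W\le8B^2/n$. Both quoted inequalities are in Boucheron et al. (2013, Sections 2.5 and 3.1). □

Apply the lemma to $S$, using (3.1). Apply it also to $A$, with $B=K/4$ and $\log(2d^2)\le3\log d$. We obtain

$$\|S\|_\infty\lesssim r,\qquad D:=\|A-H\|_\infty\le2.2Kr+O_{\mathbb P}(n^{-1/2})\lesssim r.\tag{5.2}$$

The next lemma contains all the smoothness that we need.

**Lemma 5.2.** Let $\rho\lesssim\sqrt k\,r$. There is an $\eta\lesssim\sqrt k\,\lambda$ such that, whenever $N(\beta-\beta^*)\le\rho$, $\|a\|_1\le2V$ and $b\in\mathbb R^d$, we have $\|b\|_{A(\beta)}^2\ge\|b\|_A^2/3$ and

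$$|a^T\{A(\beta)-H\}b|\le D\|a\|_1\|b\|_1+\eta\|b\|_A\lesssim\sqrt k\,\lambda\,N(b).\tag{5.3}$$

*Proof.* Every pair satisfies $|(\beta-\beta^*)^TZ_{ij}|\le M\sqrt k\,\rho\le1$, because $M\sqrt k\,\rho\lesssim k\lambda$. Since $|(\log\phi)'|\le1$, for $|x|\le1$ the ratio $\phi(t+x)/\phi(t)$ is at least $1/3$ and is within $2|x|$ of $1$. The first fact gives the lower bound. The second, with $|a^TZ_{ij}|\le2VM$ and Cauchy–Schwarz, gives

$$|a^T\{A(\beta)-A\}b|\le4VM\|\beta-\beta^*\|_A\|b\|_A.$$

For every $b$ we have $\|b\|_A^2\le c'\|b\|_2^2+D\|b\|_1^2\le(c'+kD)N(b)^2$, and $kD=o_{\mathbb P}(1)$. So we may take $\eta=4VM\rho\sqrt{c'+kD}\lesssim\sqrt k\,\lambda$. Finally, $|a^T(A-H)b|\le D\|a\|_1\|b\|_1\lesssim\sqrt k\,\lambda N(b)$. □

**Step 1: Bound the error of the direction.** Let $\delta=\hat v-v$, so that $\delta_1=0$. We show that

$$N(\delta)\lesssim\sqrt k\,\lambda.\tag{5.4}$$

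The vector $v$ need not be feasible in (3.3), but a nearby vector is. Let $u$ minimize the coercive convex function $\frac12\|v+u\|_{\hat A}^2+\lambda\|u\|_1$ subject to $u_1=0$. The optimality conditions say that $v+u$ is feasible in (3.3) and that $u^T\hat A(v+u)=-\lambda\|u\|_1$. Since $v^THu=0$ by (3.2), Lemma 5.2 gives

$$\tfrac13\|u\|_A^2+\lambda\|u\|_1\le v^T(H-\hat A)u\le VD\|u\|_1+\eta\|u\|_A.$$

By passing to subsequences, we may assume that $d\to\infty$ or that $d$ is bounded. In the first case, (5.2) gives $VD\le\lambda/2$, so $VD\|u\|_1$ is absorbed on the left. In the second, $A-H\to0$ in operator norm, so $VD\|u\|_1\lesssim\lambda\|u\|_A$, and this term is absorbed into $\eta\|u\|_A$. In both cases, the inequality $\eta x-x^2/3\le\eta^2$ yields

$$\|u\|_1\lesssim\eta^2/\lambda\lesssim k\lambda.$$

The minimality of $\hat v$ now gives $\|\hat v\|_1\le V+\|u\|_1\le2V$. On the other hand, $\|\hat v\|_1\ge V-\|\delta_J\|_1+\|\delta_{J^c}\|_1$, where $J$ is the support of $v$. Therefore

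$$\|\delta\|_1\le2\|\delta_J\|_1+\|u\|_1\le2\sqrt k\,\|\delta\|_2+\|u\|_1.$$

By (3.2), the constraint in (3.3), and (5.3),

$$c\|\delta\|_2^2\le\delta^TH\delta=\hat v^TH\delta\le\lambda\|\delta\|_1+|\hat v^T(\hat A-H)\delta|\lesssim\sqrt k\,\lambda N(\delta).$$

The last three displays give $N(\delta)^2\lesssim\sqrt k\,\lambda N(\delta)+k\lambda^2$, which proves (5.4). In particular, $N(\hat v)\lesssim1$.

**Step 2: Locate the maximizer.** Let $\tau_0=v^TS/\kappa$ and $T=|\tau_0|+n^{-1/2}$. By (5.2), $T\lesssim Vr\lesssim\sqrt k\,r$. For $|\tau|\le T$, put

$$\Delta=\hat\beta-\beta^*+(\alpha^*+\tau-\hat\alpha)\hat v.$$

Then $\hat\ell'(\alpha^*+\tau)=\hat v^T\nabla\ell(\beta^*+\Delta)$, and $N(\Delta)\lesssim\sqrt k\,r$ by (5.1) and Step 1. Also $\Delta_1=\tau$, so $v^TH\Delta=\kappa\tau$. The mean value theorem gives a point $\bar\beta$ between $\beta^*$ and $\beta^*+\Delta$ such that

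$$\begin{aligned}\hat\ell'(\alpha^*+\tau)&=\hat v^TS-\hat v^TA(\bar\beta)\Delta\\&=\kappa(\tau_0-\tau)+\delta^TS-\delta^TH\Delta-\hat v^T\{A(\bar\beta)-H\}\Delta.\end{aligned}$$

The last three terms satisfy

$$|\delta^TS|\le\sqrt k\,N(\delta)\|S\|_\infty,\qquad|\delta^TH\Delta|\le c'N(\delta)N(\Delta),\qquad|\hat v^T\{A(\bar\beta)-H\}\Delta|\lesssim\sqrt k\,\lambda N(\Delta),$$

where the third bound is (5.3). Each is $\lesssim k\lambda r$, which is $o_{\mathbb P}(n^{-1/2})$ by Assumption 4.4. Hence

$$\sup_{|\tau|\le T}\big|\hat\ell'(\alpha^*+\tau)-\kappa(\tau_0-\tau)\big|=o_{\mathbb P}(n^{-1/2}).\tag{5.5}$$

Fix $\epsilon\in(0,1)$. Since $\kappa\ge c$, with probability tending to one the derivative is positive at $\tau=\tau_0-\epsilon/\sqrt n$ and negative at $\tau=\tau_0+\epsilon/\sqrt n$. As $\hat\ell$ is concave, it attains its maximum, and all maximizers lie between these two points. Thus $\hat\alpha^P-\alpha^*=\tau_0+o_{\mathbb P}(n^{-1/2})$.

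**Step 3: Apply the central limit theorem.** Let $h_{ij}=q(\beta^{*T}Z_{ij})\,v^TZ_{ij}$ and $g_i=\mathbb E(h_{ij}\mid Y_i,X_i)$. The $g_i$ are i.i.d. with mean zero and variance $\sigma^2\ge c$. Moreover,

$$\mathbb Eg_1^4\le\mathbb Eh_{12}^4\le K^2V^4=O(k^2)=o(n).\tag{5.6}$$

So Lyapunov's condition $\mathbb Eg_1^4/(n\sigma^4)\to0$ holds, and $\sum_ig_i/(\sigma\sqrt n)\rightsquigarrow N(0,1)$. Following Hoeffding (1948), write

$$v^TS=\frac2n\sum_{i=1}^ng_i+\binom n2^{-1}\sum_{i<j}(h_{ij}-g_i-g_j).$$

Each term of the last sum has conditional mean zero given either of its two observations. Distinct terms are therefore uncorrelated, and their average has variance at most $\mathbb Eh_{12}^2/\binom n2=o(1/n)$. Hence $\sqrt n\,v^TS/(2\sigma)\rightsquigarrow N(0,1)$. With Step 2, this proves Theorem 4.1. □

## 6 Extensions to Missing Data and Misspecified Models

Apart from Assumptions 4.1–4.4, the proofs use only (3.1) and the fact that $Z_{ij}$ is a symmetric function of two i.i.d. observations. The results therefore hold in two further settings considered by NZL, provided the assumptions are imposed on the corresponding quantities.

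For missing data, let $R_i$ indicate that subject $i$ is observed, with $\mathbb P(R_i=1\mid Y_i,X_i)=\pi_1(Y_i)\pi_2(X_i)$. Replace $Z_{ij}$ by $R_iR_jZ_{ij}$, and condition on $(Y_i,X_i,R_i)$ in the definitions of $\Sigma$ and $g_i$. Then $\ell$ is the likelihood of the observed pairs, up to a term free of $\beta$. The proof of (3.1) applies with $\pi_1f$ in place of $f$.

For a misspecified model, let $\beta^*$ be a maximizer of $\mathbb E\ell(\beta)$. Since $0\le q\le1$, we may differentiate under the expectation, and (3.1) is the first order condition.

# Appendix

## A Proofs of Remaining Results in Section 4

### A.1 Proof of Corollary 4.1

By (5.3) and (5.4),

$$|\hat\kappa-\kappa|\le|\hat v^T(\hat A-H)e_1|+|\delta^THe_1|\lesssim\sqrt k\,\lambda=o_{\mathbb P}(1).$$

Let $\hat h_{ij}=q(\hat\beta^TZ_{ij})\,\hat v^TZ_{ij}$. Since $|q|\le1$ and $|q'|\le1$,

$$|\hat h_{ij}-h_{ij}|\le\|\delta\|_1\|Z_{ij}\|_\infty+V\|\hat\beta-\beta^*\|_1\|Z_{ij}\|_\infty^2.$$

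Both coefficients are $\lesssim k\lambda$. By Assumption 4.1, the average of $(\hat h_{ij}-h_{ij})^2$ over all pairs is therefore $o_{\mathbb P}(1)$.

Let $\hat g_i$ and $\bar g_i$ be the averages of $\hat h_{ij}$ and $h_{ij}$ over $j\ne i$. Write $|x|_n^2=n^{-1}\sum_ix_i^2$, so that $\hat\sigma=|\hat g|_n$. Jensen's inequality gives $|\hat g-\bar g|_n=o_{\mathbb P}(1)$. Conditioning on observation $i$ and using (5.6) gives $\mathbb E|\bar g-g|_n^2\le\mathbb Eh_{12}^2/(n-1)\to0$. Finally, $|g|_n^2$ has mean $\sigma^2$ and variance at most $\mathbb Eg_1^4/n\to0$. The triangle inequality now yields $\hat\sigma=\sigma+o_{\mathbb P}(1)$. Since $\kappa,\sigma^2\ge c$, the corollary follows. □

### A.2 Proof of Theorem 4.2

Let $\hat\tau=\hat\alpha^P-\alpha^*$. By Theorem 4.1, $|\hat\tau|\le T$ with probability tending to one, and $\sqrt n\,\hat\tau=O_{\mathbb P}(\sigma)$. Integrating (5.5) from $0$ to $\hat\tau$ gives

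$$\Lambda_n=n\kappa\{\tau_0^2-(\hat\tau-\tau_0)^2\}+o_{\mathbb P}(\sigma)=n\kappa\tau_0^2+o_{\mathbb P}(\sigma).$$

Hence $\kappa\Lambda_n/(4\sigma^2)=\{\sqrt n\,v^TS/(2\sigma)\}^2+o_{\mathbb P}(1)$, which converges weakly to $\chi_1^2$ by Step 3. Corollary 4.1 gives the plug-in version. □
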